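\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}{Question}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\STAT}{\mathrm{STAT}}

\title{Statistical Query Hardness of Learning Halfspaces\\ with Massart Noise via Pairwise Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

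\begin{document}

\maketitle

\begin{abstract}
We revisit the complexity of learning halfspaces on $\R^M$ when each label is flipped with a
probability that depends on the example and is at most $\eta \le 1/2$. Diakonikolas and Kane proved
that efficient Statistical Query (SQ) algorithms must incur error $\Omega(\eta)$, even when the best
halfspace has error $\opt \le \exp(-\log^{c} M)$ for a constant $c<1$. Nasser and Tiegel simplified
the construction and raised the bound to $\eta - o(1)$. Both proofs rest on approximate moment
matching with the Gaussian, Hermite analysis, and the SQ dimension.

We give a short, self-contained proof that uses none of these tools. An example consists of a random
key and its hash value, and a negative label usually adds one to the hash value. Hardness follows
from a single variance computation, in which the effect of adding one telescopes. The proof gives the
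sharp error bound $(1-o(1))\eta$, works on the Boolean hypercube, and yields a super-polynomial lower
bound under any promise of the form $\opt \le M^{-o(1)}$.
\end{abstract}

\section{Introduction} \label{sec:intro}

\subsection{Background and Motivation} \label{ssec:background}

A halfspace on $\R^M$ is a function $f(z) = \sign(w \cdot z - \theta)$ with $w \in \R^M$ and
$\theta \in \R$. Linear programming learns halfspaces from correctly labeled examples. This paper
concerns the following model of incorrect labels~\cite{MN06}.

\begin{definition}[Massart Halfspace Distribution] \label{def:massart}
Let $0 < \eta \le 1/2$. A distribution $D$ on $\R^M \times \{\pm 1\}$ is an
\emph{$\eta$-Massart halfspace distribution} if, for some halfspace $f$, the flipping probability
$\eta(z) = \pr_{(z,y) \sim D}[y \neq f(z) \mid z]$ never exceeds $\eta$. The error of a hypothesis
$h : \R^M \to \{\pm 1\}$ is $\err_D(h) = \pr_{(z,y)\sim D}[h(z) \neq y]$, and $\opt$ is the least
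error of a halfspace.
\end{definition}

The marginal distribution of $z$ is unrestricted, and the learner's hypothesis need not be a
halfspace. Polynomially many samples determine a hypothesis with error $\opt + \eps$. The
polynomial-time algorithm of Diakonikolas, Gouleakis, and Tzamos~\cite{DGT19} guarantees only error
$\eta + \eps$, however small $\opt$ may be.

Diakonikolas and Kane~\cite{DK22} showed that this gap is inherent, up to a constant factor, for
Statistical Query (SQ) algorithms~\cite{Kea98}. These are the algorithms that see $D$ only through
approximate expectations of bounded functions. Nasser and Tiegel~\cite{NT22} then removed the
constant factor. The statement of these results does not involve Gaussians, but most of the work in
their proofs is Gaussian analysis.

\begin{question} \label{q:main}
Does the SQ hardness of Massart halfspaces have a direct, elementary proof that loses nothing in the
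parameters?
\end{question}

\subsection{Our Contributions} \label{ssec:results}

We answer Question~\ref{q:main} with a new proof of the following theorem. It is the main theorem
of~\cite{DK22}, with the sharp constant of~\cite{NT22}.

\begin{theorem}[Main Result] \label{thm:main-inf}
Fix constants $c, c' > 0$ with $c + c' < 1$. Let $M$ be sufficiently large and let
$0 < \eta \le 1/2$. No SQ algorithm that makes at most $\exp(\log^{1+c} M)$ queries of tolerance
$\exp(-\log^{1+c} M)$ learns $\eta$-Massart halfspaces on $\R^M$ to error below $(1-o(1))\eta$,
even under the promise that $\opt \le \exp(-\log^{c'} M)$. The $o(1)$ term tends to $0$ as
$M \to \infty$, uniformly in $\eta$.
\end{theorem}

The whole proof is in Section~\ref{sec:proof}. The hard distributions have finite support, and the
only outside tools are the inequalities of Markov, Chebyshev, and Hoeffding.

\begin{remark} \label{rem:compare}
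The simpler proof also gives better parameters (Theorem~\ref{thm:main-formal}). Suppose the promise
is $\opt \le \zeta$, and put $\ell = \log M/\log(1/\zeta)$. The lower bounds of~\cite{DK22,NT22} are
$M^{\Omega(\ell/(\log\log M)^3)}$, and require $\ell$ to exceed a large multiple of $(\log\log M)^3$.
Ours is $M^{\Omega(\ell/\log \ell)}$, and requires only $\ell \ge 200$. It is therefore
super-polynomial whenever $\zeta = M^{-o(1)}$. In addition, our examples lie in $\{0,1\}^M$.
\end{remark}

\subsection{Related and Prior Work} \label{ssec:related}

\paragraph{SQ Lower Bounds for Massart Halfspaces}
Chen, Koehler, Moitra, and Yau~\cite{CKMY20} ruled out error $\opt + o(1)$. To rule out approximate
learning, \cite{DK22} builds two mixtures of discrete Gaussians and hides them along a random
direction, in the framework of~\cite{DKS17}. The analysis bounds their moments by Fourier analysis,
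bounds their $\chi^2$-divergences, and converts these estimates to pairwise correlations by a Hermite
expansion. It then takes a packing of the sphere and applies the SQ dimension theorem
of~\cite{FGRVX17}.

The closest work to ours, and the simplest earlier proof that we know, is~\cite{NT22}. It keeps this
framework and replaces the univariate distributions by cleaner ones. The positive distribution is a
Gaussian restricted to a periodic union of intervals. The negative distribution is a slight translate
of it in a central window, and equals it outside the window. \emph{We take this idea of shifting only
inside a window from~\cite{NT22}.} Our contribution is to apply the shift to a hash value, where it can
be analyzed directly, so that all the steps listed above become unnecessary.

On the hypercube, Diakonikolas, Kane, Ren, and Sun~\cite{DKRS22} used moment matching with the
binomial distribution to rule out error $1/\mathrm{polylog}(M)$ for $\eta = 1/3$. Their target, like
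ours, tests whether a sum lies in a short arithmetic progression. Their halfspaces have small weights
and ours do not, so the two results are incomparable.

\paragraph{Agnostic and Cryptographic Hardness}
Daniely~\cite{Dan16} proved hardness in the agnostic model using sums of secret table entries. Such a
sum is concentrated, so a polynomial of low degree can decode its parity on most inputs, and the
polynomial becomes linear in a larger feature space. We use the same two steps of concentration and
linearization, as do~\cite{DK22,NT22}. Modular linear equations appear in the reductions from Learning
with Errors and its continuous variant to halfspace learning~\cite{DKMR22,Tie23}. Hiding a bit as an
offset in such an equation is familiar from Regev's cryptosystem~\cite{Reg09}.

\paragraph{Hashing and Second Moments}
Our hash function is an additive form of simple tabulation, which goes back to Zobrist and to Carter
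and Wegman (see~\cite{CW79,PT12}). Without the shift, Lemma~\ref{lem:variance} is the standard mixing
property of pairwise independent hash functions, used for example in~\cite{Nis92}. The adversary in
Proposition~\ref{prop:generic} is the classical one from the SQ lower bound for
parities~\cite{Kea98,BFJKMR94}. We prove both statements in full.

\subsection{Overview of Techniques} \label{ssec:techniques}

Let the key $x$ be a random string of $k$ digits. A secret table assigns a random number in
$\{0,\dots,q-1\}$ to each position and each digit value, and $S(x)$ is the sum of the $k$ numbers that
$x$ selects. The residues $S(x) \bmod q$ are pairwise independent. By Chebyshev's inequality, a fixed
query cannot tell the pair $(x,\, S(x) \bmod q)$ from a uniform pair.

As a first attempt, take $(x,u) = (x,\, S(x) \bmod q)$ as a positive example and
$(x,u) = (x,\, (S(x)+1) \bmod q)$ as a negative one. Both look uniform. If an $\eta$ fraction of the
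examples are negative, an SQ algorithm thus cannot do noticeably better than the constant hypothesis
$+1$, which has error $\eta$. Yet an example is negative exactly when $S(x)+1-u$ is a multiple of $q$.
For all but a $\zeta$ fraction of keys, $S(x)$ lies in a window $W$ that contains only
$O(\sqrt{k\log(1/\zeta)})$ such multiples, and a polynomial of about that degree detects them. The
dimension needed to linearize this polynomial is exponential in roughly $\sqrt{k \log(1/\zeta)}$,
whereas the hardness is exponential in $k$.

This attempt violates the Massart condition, because the polynomial is wrong with certainty on
negative examples far outside the window. The remedy is to add one only when $S(x) \in W$. Inside the
window there is then no noise. Outside it, the example is independent of the label, so the prediction
$+1$ is wrong with probability exactly $\eta$.

It remains to check that the negative examples still look uniform. For two distinct keys, fix all but
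two suitable table entries. The two sums become independent, each uniform on $q$ consecutive integers.
Adding one on a subinterval of these integers removes one residue and repeats one other. Hence the two
hash values are still independent, and each is within $1/q$ of uniform.

\subsection{Organization}

Section~\ref{sec:prelims} fixes notation and defines the SQ model. Section~\ref{sec:proof} proves the
lower bound, and Section~\ref{sec:conc} discusses its limits.

\section{Preliminaries} \label{sec:prelims}

\paragraph{Notation}
Logarithms are natural, and all implied constants are absolute. For an integer $t$, we write
$t \bmod q$ for its residue in $\{0,\dots,q-1\}$. For a distribution $A$ and a function $\phi$, we
abbreviate $\E_{z \sim A}[\phi(z)]$ to $A(\phi)$. In subscripts and superscripts, the labels $\pm 1$
are written $\pm$.

\paragraph{Statistical Query Algorithms}
We use the standard oracle.

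\begin{definition}[$\STAT$ Oracle]
Let $D$ be a distribution on labeled examples and let $\tau > 0$. A $\STAT(\tau)$ oracle for $D$
receives a function $\psi(z,y)$ with values in $[-1,1]$ and returns a number within $\tau$ of
$D(\psi)$. We call $\tau$ the tolerance.
\end{definition}

An SQ algorithm queries such an oracle adaptively and then outputs a hypothesis. It may be randomized,
and its running time is unrestricted. To learn, it must reach the required error with probability at
least $2/3$, for every admissible $D$ and every $\STAT(\tau)$ oracle for $D$.

\paragraph{Concentration}
We need one tail bound.

\begin{fact}[Hoeffding~\cite{Hoe63}] \label{fact:hoeffding}
If $S$ is a sum of $k$ independent random variables with values in $[0,q]$, then
$\pr[\,|S - \E[S]| > r\,] \le 2\exp(-2r^2/(kq^2))$ for all $r > 0$.
\end{fact}

\section{SQ Hardness of Massart Halfspaces} \label{sec:proof}

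We prove the following quantitative form of Theorem~\ref{thm:main-inf}.

\begin{theorem}[SQ Hardness on $\{0,1\}^M$] \label{thm:main-formal}
Let $\eta, \zeta \in (0,1/2]$ and $M \in \Z_+$, and suppose that
$\ell = \log M/\log(1/\zeta) \ge 200$. There is a parameter
$\tau = M^{-\Theta(\ell/\log \ell)} \le 1/256$, depending only on $M$ and $\zeta$, with the following
property. For every SQ algorithm that makes at most $1/\tau$ queries, there are an $\eta$-Massart
halfspace distribution $D$ on $\{0,1\}^M \times \{\pm 1\}$ with $\opt \le \zeta$, and a $\STAT(\tau)$
oracle for $D$, such that the output $h$ of the algorithm satisfies
\[
\pr\big[\err_D(h) < (1-\tau)\eta\big] \le 64\tau \le 1/4 \;.
\]
Moreover, every flipping probability of $D$ is $0$ or $\eta$.
\end{theorem}

To deduce Theorem~\ref{thm:main-inf}, take $\zeta = \exp(-\log^{c'} M)$. Then $\ell = \log^{1-c'} M$,
and $\log(1/\tau) = \Omega(\log^{2-c'} M/\log\log M)$ exceeds $\log^{1+c} M$ for large $M$. Since
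$\log \ell = O(\log\log M)$ in general, Theorem~\ref{thm:main-formal} also contains the quantitative
statement~\cite[Theorem~3.1]{DK22}. The case of $\eta$ near or equal to $1/2$ needs no separate argument.

\paragraph{Structure of This Section}
Section~\ref{ssec:generic} reduces the lower bound to a statement about one fixed query.
Section~\ref{ssec:construction} constructs the hard distributions and analyzes them.
Section~\ref{ssec:combine} chooses the parameters and embeds the examples in $\{0,1\}^M$.

\subsection{Generic SQ Lower Bound} \label{ssec:generic}

\begin{definition}[Classification with a Random Secret] \label{def:class}
Let $Z$ be a finite set with uniform distribution $U$, and let $s$ be a random element of another
finite set. Suppose each value of $s$ specifies two distributions $A_s^+$ and $A_s^-$ on $Z$. For
$0<\eta\le 1/2$, let $D_s$ be the distribution of $(z,y)$, where $y = -1$ with probability $\eta$,
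$y = +1$ otherwise, and $z \sim A_s^y$.
\end{definition}

\begin{proposition}[Generic SQ Lower Bound] \label{prop:generic}
In the setting of Definition~\ref{def:class}, let $\tau, \delta > 0$ and suppose that
\begin{equation} \label{eq:fool}
\pr_s\big[\,|A_s^y(\phi) - U(\phi)| > \tau\,\big] \le \delta
\qquad \text{for all } y \in \{\pm 1\} \text{ and } \phi : Z \to [-1,1] \;.
\end{equation}
Then each $D_s$ has a $\STAT(\tau)$ oracle such that any algorithm making at most $Q$ queries achieves
$\err_{D_s}(h) < (1-\tau)\eta$ with probability at most $2(Q+1)\delta$, over $s$ and its own coins.
\end{proposition}

\begin{proof}
Let $D_{\mathrm{null}}$ be defined like $D_s$, with $U$ in place of both $A_s^+$ and $A_s^-$. On a
query $\psi$, the oracle for $D_s$ returns $D_{\mathrm{null}}(\psi)$ if this is within $\tau$ of
$D_s(\psi)$, and returns $D_s(\psi)$ otherwise.

Fix the coins of the algorithm, and run it with each query $\psi$ answered by
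$D_{\mathrm{null}}(\psi)$. This run produces at most $Q$ queries and a hypothesis $h$, none of which
depends on $s$. For each label $y$, apply~\eqref{eq:fool} to $h$ and to $\psi(\cdot,y)$ for each of
these queries $\psi$. With probability at least $1 - 2(Q+1)\delta$, all the deviations are at most $\tau$.

In that event, $|D_s(\psi) - D_{\mathrm{null}}(\psi)| \le \tau$ for each query of the run, by averaging
over $y$. By induction on the queries, the oracle for $D_s$ produces the same run and the same $h$.
Since $1-\eta \ge \eta$,
\[
\err_{D_s}(h) = (1-\eta)\,\frac{1 - A_s^+(h)}{2} + \eta\,\frac{1 + A_s^-(h)}{2}
\ge \eta\left(1 - \frac{A_s^+(h) - A_s^-(h)}{2}\right) \ge (1-\tau)\eta \;. \qedhere
\]
\end{proof}

\subsection{Construction of the Shifted Hash Distributions} \label{ssec:construction}

Fix integers $n \ge 4$ and $L \ge 1$, and set
\[
k = n^2 L \;, \qquad q = n^k \;, \qquad d = 5nL \;.
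\]
Let $X = \{0,\dots,q-1\}$ and $Z = X \times X$. We write $x_1,\dots,x_k$ for the base-$n$ digits of
$x \in X$, so a point of $Z$ has $2k$ digits. A real function on $Z$ has \emph{degree at most $r$} if
it is a sum of functions that each depend on at most $r$ digits. The degree of a product is at most the
sum of the degrees of its factors.

\begin{definition}[Shifted Hash Distributions] \label{def:hash}
The secret $s$ is a table of independent uniform elements $s_{i,a} \in X$, for $1 \le i \le k$ and
$0 \le a < n$. Define an integer sum and a window around its mean by
\[
S(x) = \sum_{i=1}^k s_{i,x_i} \;, \qquad
W = \big\{ t \in \Z : |t - k(q-1)/2| \le nLq \big\} \;.
\]
Put $W_+ = \emptyset$ and $W_- = W$. Then $A_s^y$ is the distribution of $(x,u) \in Z$, where $x$ is
uniform in $X$ and
\[
u = \big(S(x) + \one\{S(x) \in W_y\}\big) \bmod q \;.
\]
\end{definition}

Let $D_s$ be the labeled distribution given by Definition~\ref{def:class}. Note that $x$ and $y$ are
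independent under $D_s$. We need two lemmas. The first says that both classes look uniform to any
fixed query.

\begin{lemma}[Variance Lemma] \label{lem:variance}
For all $y \in \{\pm 1\}$ and $\phi : Z \to [-1,1]$, we have
$\E_s\big[(A_s^y(\phi) - U(\phi))^2\big] \le 8/q$.
\end{lemma}

\begin{proof}
For $x \in X$ and $t \in \Z$, let
\[
g_x(t) = \phi(x,\, t \bmod q) - \frac{1}{q}\sum_{v \in X} \phi(x,v) \;, \qquad
R_x = g_x\big(S(x) + \one\{S(x) \in W_y\}\big) \;.
\]
Then $A_s^y(\phi) - U(\phi) = \frac{1}{q}\sum_{x} R_x$ and $|R_x| \le 2$.

Let $I$ be any set of $q$ consecutive integers. The function $g_x$ sums to zero over $I$, so
\begin{equation} \label{eq:telescope}
\Big| \sum_{t \in I} g_x\big(t + \one\{t \in W_y\}\big) \Big|
= \Big| \sum_{t \in I \cap W_y} \big(g_x(t+1) - g_x(t)\big) \Big| \le 2 \;.
\end{equation}
Indeed, $I \cap W_y$ is either empty or an interval, and in the latter case the sum telescopes to a
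difference of two values of $\phi$.

Now let $x \neq x'$, and choose $i$ with $x_i \neq x'_i$. Condition on all table entries except
$s_{i,x_i}$ and $s_{i,x'_i}$. The first of these occurs in $S(x)$ and not in $S(x')$, and the second
occurs in $S(x')$ and not in $S(x)$. So the two sums are conditionally independent, and each is uniform
on $q$ consecutive integers. Thus $R_x$ and $R_{x'}$ are conditionally independent, and
by~\eqref{eq:telescope} their conditional means are at most $2/q$ in absolute value. It follows that
$\E_s[R_x R_{x'}] \le 4/q^2$. Separating the $q$ diagonal terms from the rest,
\[
\E_s\Big[\Big(\frac{1}{q}\sum_{x} R_x\Big)^2\Big] \le \frac{4}{q} + \frac{4}{q^2} \le \frac{8}{q} \;.
\qedhere
\]
\end{proof}

The second lemma says that the label is the sign of a low-degree function, up to rare Massart noise.

\begin{lemma}[Massart Lemma] \label{lem:massart}
For every $s$ there is a function $p_s : Z \to \R \setminus \{0\}$ of degree at most $d$ such that,
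under $D_s$,
\[
\pr[\,y \neq \sign(p_s(x,u)) \mid x,u\,] = \eta \cdot \one\{S(x) \notin W\} \;.
\]
Furthermore, $\E_s[\err_{D_s}(\sign(p_s))] \le e^{-2L}$.
\end{lemma}

\begin{proof}
Let $J = \{\lfloor (t+1)/q \rfloor : t \in W\}$. Since $W$ lies in an interval of length $2nLq$, we
have $|J| \le 2nL+1$. Define
\[
p_s(x,u) = \prod_{j \in J} \big(S(x) + 1 - u - jq\big)^2 \; - \; \frac{1}{2} \;.
\]
Both $S(x)$ and $u$ have degree at most one, so $p_s$ has degree at most $4nL+2 \le d$. The factors are
integers, so $p_s$ is negative if some factor vanishes and positive otherwise.

Draw $((x,u),y)$ from $D_s$. If $y = -1$ and $S(x) \in W$, then the factor with
$j = \lfloor (S(x)+1)/q \rfloor$ vanishes, and $p_s(x,u) < 0$. In all other cases
$S(x)+1-u \equiv 1 \pmod q$, so no factor vanishes, and $p_s(x,u) > 0$.

Hence $y = \sign(p_s(x,u))$ whenever $S(x) \in W$. If $S(x) \notin W$, then the sign is $+1$, and $u$
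is the same function of $x$ for both labels. Given $(x,u)$, the label is then $-1$ with probability
exactly $\eta$. This proves the first claim.

For each fixed $x$, the sum $S(x)$ has $k$ independent terms and mean $k(q-1)/2$.
Fact~\ref{fact:hoeffding} gives $\pr_s[S(x) \notin W] \le 2\exp(-2n^2L^2/k) = 2e^{-2L}$. Averaging over
$x$ and multiplying by $\eta \le 1/2$ proves the second claim.
\end{proof}

\subsection{Putting Everything Together: Proof of Theorem~\ref{thm:main-formal}} \label{ssec:combine}

\paragraph{Parameter Setting}
Let $L = \lceil \log(1/\zeta) \rceil$, so that $\log(1/\zeta) \le L \le 2\log(1/\zeta)$. Let $n$ be the
largest positive integer with $n^{15nL} \le M$. Since $\log M/(15L) \ge \ell/30 > 4\log 4$, we have
$n \ge 4$. By maximality of $n$,
\[
15 L\, n \log n \;\le\; \log M \;<\; 15L\,(n+1)\log(n+1) \;\le\; 30 L\, n\log n \;.
\]
Thus $n \log n = \Theta(\ell)$, which gives $n = \Theta(\ell/\log \ell)$. We use the construction of
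Section~\ref{ssec:construction} with these $n$ and $L$, and set $\tau = q^{-1/4}$. Then
$\tau \le 1/256$ because $q \ge 4^{16}$, and
\[
\log(1/\tau) = \tfrac{1}{4}\, n^2 L \log n = \Theta(n \log M) \;.
\]
So $\tau = M^{-\Theta(\ell/\log\ell)}$, as required.

\paragraph{Hard Distributions}
Note that $1 \le d \le 2k$. For each set of $d$ digit positions and each assignment of values to them,
take the indicator that a point of $Z$ agrees with the assignment. The number of these indicators is
\[
\binom{2k}{d} n^d \le \Big(\frac{2ekn}{d}\Big)^d = \Big(\frac{2e n^2}{5}\Big)^d
\le n^{3d} = n^{15nL} \le M \;.
\]
Listing them and padding with zeros gives an injective map $V : Z \to \{0,1\}^M$ that does not depend
on $s$. Every function of degree at most $d$ is a linear combination of the indicators, so
$p_s(z) = w_s \cdot V(z)$ for some $w_s \in \R^M$.

We identify $Z$ with $V(Z)$. Queries and hypotheses on $\R^M$ matter only through their restrictions to
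this set. By Lemma~\ref{lem:massart}, every $D_s$ is now an $\eta$-Massart halfspace distribution with
flipping probabilities in $\{0,\eta\}$, and the mean of $\opt$ over $s$ is at most
$e^{-2L} \le \zeta^2$. By Markov's inequality, $\opt \le \zeta$ with probability at least
$1 - \zeta \ge 1/2$.

\paragraph{The Lower Bound}
By Lemma~\ref{lem:variance} and Chebyshev's inequality, \eqref{eq:fool} holds with
$\delta = 8/(q\tau^2) = 8\tau^2$. By Proposition~\ref{prop:generic}, an algorithm making at most
$1/\tau$ queries achieves error below $(1-\tau)\eta$ with probability at most
$2(1/\tau + 1) \cdot 8\tau^2 \le 32\tau$, over $s$ and its coins. Conditioned on $\opt \le \zeta$, this
probability is at most $64\tau$. Hence it is at most $64\tau$ for some fixed $s$ with $\opt \le \zeta$.
Taking $D = D_s$ proves Theorem~\ref{thm:main-formal}. \qed

\section{Conclusions and Future Work} \label{sec:conc}

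The SQ hardness of Massart halfspaces, with the sharp error threshold $\eta$, follows from two
properties of a sum of random table entries: its residues are pairwise independent, and its value is
concentrated.

Our result concerns only the SQ model. Each positive example is an exact linear equation modulo $q$ in
the entries of $s$. Like parities, our instances are therefore open to attack by linear algebra on
individual samples. For hardness against general algorithms, see~\cite{DKMR22}. It would be interesting
to know whether a noisy hash function leads to a comparably short cryptographic reduction. A second
question is quantitative. For a small constant $\eps$ and $\opt \le M^{-\eps}$,
Theorem~\ref{thm:main-formal} gives the bound $M^{\Omega(1/(\eps\log(1/\eps)))}$, and our argument does
not decide whether the true SQ complexity in this range is polynomial.

\begin{thebibliography}{BFJKMR94}

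\bibitem[BFJKMR94]{BFJKMR94}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich.
Weakly learning DNF and characterizing statistical query learning using Fourier analysis.
In \emph{STOC}, 1994.

\bibitem[CKMY20]{CKMY20}
S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau.
Classification under misspecification: Halfspaces, generalized linear models, and connections to
evolvability. In \emph{NeurIPS}, 2020.

\bibitem[CW79]{CW79}
J.~L. Carter and M.~N. Wegman.
Universal classes of hash functions.
\emph{Journal of Computer and System Sciences}, 18(2), 1979.

\bibitem[Dan16]{Dan16}
A.~Daniely.
Complexity theoretic limitations on learning halfspaces.
In \emph{STOC}, 2016. arXiv:1505.05800.

\bibitem[DGT19]{DGT19}
I.~Diakonikolas, T.~Gouleakis, and C.~Tzamos.
Distribution-independent PAC learning of halfspaces with Massart noise.
In \emph{NeurIPS}, 2019.

\bibitem[DK22]{DK22}
I.~Diakonikolas and D.~M. Kane.
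Near-optimal statistical query hardness of learning halfspaces with Massart noise.
In \emph{COLT}, PMLR 178:4258--4282, 2022. arXiv:2012.09720.

\bibitem[DKMR22]{DKMR22}
I.~Diakonikolas, D.~M. Kane, P.~Manurangsi, and L.~Ren.
Cryptographic hardness of learning halfspaces with Massart noise.
In \emph{NeurIPS}, 2022. arXiv:2207.14266.

\bibitem[DKRS22]{DKRS22}
I.~Diakonikolas, D.~M. Kane, L.~Ren, and Y.~Sun.
SQ lower bounds for learning single neurons with Massart noise.
In \emph{NeurIPS}, 2022. arXiv:2210.09949.

\bibitem[DKS17]{DKS17}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian
mixtures. In \emph{FOCS}, 2017.

\bibitem[FGRVX17]{FGRVX17}
V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao.
Statistical algorithms and a lower bound for detecting planted cliques.
\emph{Journal of the ACM}, 64(2), 2017.

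\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301), 1963.

\bibitem[Kea98]{Kea98}
M.~Kearns.
Efficient noise-tolerant learning from statistical queries.
\emph{Journal of the ACM}, 45(6), 1998.

\bibitem[MN06]{MN06}
P.~Massart and \'E.~N\'ed\'elec.
Risk bounds for statistical learning.
\emph{Annals of Statistics}, 34(5), 2006.

\bibitem[Nis92]{Nis92}
N.~Nisan.
Pseudorandom generators for space-bounded computation.
\emph{Combinatorica}, 12(4), 1992.

\bibitem[NT22]{NT22}
R.~Nasser and S.~Tiegel.
Optimal SQ lower bounds for learning halfspaces with Massart noise.
In \emph{COLT}, PMLR 178:1047--1074, 2022. arXiv:2201.09818.

\bibitem[PT12]{PT12}
M.~P\u{a}tra\c{s}cu and M.~Thorup.
The power of simple tabulation hashing.
\emph{Journal of the ACM}, 59(3), 2012.

\bibitem[Reg09]{Reg09}
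O.~Regev.
On lattices, learning with errors, random linear codes, and cryptography.
\emph{Journal of the ACM}, 56(6), 2009.

\bibitem[Tie23]{Tie23}
S.~Tiegel.
Hardness of agnostically learning halfspaces from worst-case lattice problems.
In \emph{COLT}, 2023.

\end{thebibliography}

\end{document}
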